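# Self-contractedness and a finite length criterion for second order difference inclusions of accretive type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bounded solutions of $u_{i+1}-(1+\theta_i)u_i+\theta_iu_{i-1}\in c_iAu_i$, where $A$ is accretive. If $\theta_i\equiv1$ and $c_i$ is constant, then every bounded solution is self-contracted, in every Banach space. The same holds for bounded strong solutions of $u''\in Au$. Assuming $\sum\theta_1\cdots\theta_i=\infty$, we find a necessary and sufficient condition on the coefficients for all bounded solutions in all finite dimensional normed spaces to have finite length. The condition remains sufficient in smooth Banach spaces for operators that are strongly accretive modulo a finite dimensional subspace. Under the same assumption on $\theta_i$, we also determine the coefficients for which all bounded solutions in an infinite dimensional Hilbert space converge strongly.

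*Keywords:* Second order difference inclusion; Accretive operator; Self-contracted curve; Finite length; Banach space

## 1. Introduction

Let $A$ be a possibly multivalued accretive operator in a real Banach space $X$, and let $c_i,\theta_i>0$. We consider the problem

$$\begin{cases}u_{i+1}-(1+\theta_i)u_i+\theta_iu_{i-1}\in c_iAu_i+f_i,& i\ge1,\\ u_0=x,\quad \sup_i\|u_i\|<\infty,\end{cases}\tag{1.1}$$

whose continuous model is

$$\begin{cases}u''(t)\in Au(t),&\text{a.e. } t>0,\\ u(0)=x,\quad\sup_t\|u(t)\|<\infty.\end{cases}\tag{1.2}$$

Boundedness is always part of the definition of a solution.

Problem (1.2) goes back to Barbu [2] and Brézis [5]. Morosanu [14] initiated the study of (1.1) and proved weak convergence to a zero of $A$ in Hilbert spaces; see [10] for the subsequent theory. Poffald and Reich [15] and Apreutesei [1] treated Banach spaces with a strongly monotone duality mapping. Djafari Rouhani, Jamshidnezhad and Saeidi [9] obtained convergence theorems in uniformly convex spaces, for coefficients satisfying in particular

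$$\sum_{i=1}^\infty\theta_1\theta_2\cdots\theta_i=\infty.\tag{1.3}$$

This is exactly the condition under which (1.1) has at most one solution for every accretive $A$. The strong convergence theorems of [9] require strong accretivity or the convergence condition. Véron [19] showed that solutions of (1.2) need not converge strongly.

For a general accretive operator, these results do not control the path that leads to the limit, even in the plane. Such control is known for gradient flows of convex functions. Their orbits are *self-contracted* [8]: the distance to any given later point of the orbit is nonincreasing. Bounded self-contracted curves have finite length in Euclidean spaces [13,7] and, by a theorem of Stepanov and Teplitskaya [18], in all finite dimensional normed spaces. Certain second order gradient systems reduce to such flows [4]. For operators without a potential, the first order flow may run around a circle forever.

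In this paper we show that the second order problem behaves like a gradient flow even when $A$ has no potential. In every Banach space, the strong solutions of (1.2) are self-contracted, and so are the solutions of (1.1) with $\theta_i\equiv1$, $c_i\equiv c$ and $f_i\equiv0$ (Theorems 3.2 and 3.3).

We then determine how far the resulting length bound extends. Put $t_0=0$ and

$$t_i=1+\theta_1+\dots+\theta_1\cdots\theta_{i-1},\qquad h_i=\frac{t_i}{\theta_1\cdots\theta_i},\qquad \lambda_k=\sum_{2^k\le t_i<2^{k+1}}h_ic_i.\tag{1.4}$$

The $h_i$ are the weights used in [9]. Assume (1.3) and $f_i\equiv0$. Our main result (Theorems 4.4 and 4.9) is that all solutions, for all accretive operators in finite dimensional normed spaces, have finite length if and only if there is a constant $K$ such that

$$\lambda_0+\dots+\lambda_k\le K\max\{\lambda_0,\dots,\lambda_k\},\qquad\forall k\ge0.\tag{1.5}$$

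For example, when $c_i\equiv c$ and $\theta_i=1+i^{-\beta}$ with $\beta\ge0$, this holds exactly for $\beta\ge1$. Sufficiency extends to smooth Banach spaces if $A$ is strongly accretive modulo a finite dimensional subspace. Some restriction on $A$ is needed in infinite dimensions: under (1.3), strong convergence can fail in Hilbert space whenever $\sum h_ic_i=\infty$ (Theorem 4.11). Section 5 gives applications to saddle point and minimization problems.

The proofs treat $\|u_i-u_j\|$ as a function of two indices, as Crandall and Liggett [6] did for first order problems. The inequalities we use are analytic counterparts of the parallel, reflection and independent couplings of random walks; for reflection coupling see [12].

## 2. Preliminaries

We write $(\cdot,\cdot)$ for the pairing of $X$ with $X^*$, and set
$$J_0(x)=\{\xi\in X^*:\ \|\xi\|\le1,\ (x,\xi)=\|x\|\}.$$
The duality mapping is $J(x)=\|x\|J_0(x)$, and $X$ is smooth if $J$ is single-valued. An operator $A\subseteq X\times X$ is *accretive* if for all $(x,y),(x',y')\in A$ there is $\xi\in J_0(x-x')$ with $(y-y',\xi)\ge0$. It is *$m$-accretive* if also $R(I+A)=X$, in which case its graph is closed.

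Let $Y$ be a subspace of $X$. We call an accretive operator *strongly accretive modulo $Y$* if for each $\epsilon>0$ there is $\alpha>0$ such that $\xi$ above can be chosen with

$$(y-y',\xi)\ge\alpha\|x-x'\|\quad\text{whenever}\quad\operatorname{dist}(x-x',Y)>\epsilon\|x-x'\|.\tag{2.1}$$

For $Y=\{0\}$ this is strong accretivity, and for $Y=X$ it is accretivity. An intermediate example is $-\Delta+F$ in $L^2(\Omega;\mathbb R^d)$ with Neumann boundary conditions, where $\Omega$ is a bounded Lipschitz domain and $F:\mathbb R^d\to\mathbb R^d$ is monotone and Lipschitz. By Poincaré's inequality, one can take for $Y$ the constant functions.

Put $m_i=c_i/(\theta_1\cdots\theta_i)$, so that $t_im_i=h_ic_i$. For a sequence $z$ and $i\ge1$, define

$$Lz_i=\frac{z_{i+1}-(1+\theta_i)z_i+\theta_iz_{i-1}}{c_i}=\frac1{m_i}\left(\frac{z_{i+1}-z_i}{t_{i+1}-t_i}-\frac{z_i-z_{i-1}}{t_i-t_{i-1}}\right).$$

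Thus $Lz\ge0$ means that $z$ is a convex function of $t_i$, and (1.3) means that $t_i\to\infty$. The homogeneous problem reads

$$Lu_i\in Au_i\quad(i\ge1),\qquad u_0=x,\qquad\sup_i\|u_i\|<\infty.\tag{2.2}$$

If $\xi\in J_0(z_i)$, then $\|z_{i\pm1}\|\ge(z_{i\pm1},\xi)$, and hence

$$L\|z\|_i\ge(Lz_i,\xi).\tag{2.3}$$

For a solution $u$ we write

$$w(i,j)=\|u_i-u_j\|,\qquad D=\sup_{i,j}w(i,j),\qquad \ell(u)=\sum_{i\ge0}\|u_{i+1}-u_i\|,$$

and call $\ell(u)$ its *length*. Let $L_1$ and $L_2$ denote $L$ acting on the first and second index. If $u$ solves (2.2), then (2.3) and accretivity give

$$(L_1+L_2)w(i,j)\ge0,\qquad i,j\ge1.\tag{2.4}$$

**Lemma 2.1.** *Assume (1.3). Let $(b_i)_{i\ge r}$ be a bounded real sequence with $Lb_i\ge0$ for $i>r$. Then $b$ is nonincreasing, and*
$$b_r-b_n=\sum_{l>r}\big(\min\{t_l,t_n\}-t_r\big)\,m_l\,Lb_l,\qquad n\ge r.$$

**Proof.** The slopes $(b_{i+1}-b_i)/(t_{i+1}-t_i)$ are nondecreasing. They tend to zero because $b$ is bounded and $t_i\to\infty$. So the $i$th slope equals $-\sum_{l>i}m_lLb_l$. Multiply by $t_{i+1}-t_i$ and sum over $r\le i<n$. □

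By (2.3) and this lemma, the distance between two solutions is nonincreasing under (1.3). In particular, solutions are unique, and $D\le2\operatorname{dist}(x,A^{-1}0)$ for (2.2). If (1.3) fails, then $u_i=x+t_iy$ solves (2.2) with $A=0$ for every $y$.

Since $t_{i+1}/t_i=1+1/h_i$, condition (1.3) is equivalent to $\sum1/h_i=\infty$. The following existence result therefore applies.

**Lemma 2.2.** (See [11, Theorem 4.4].) *Assume (1.3). If $X$ is uniformly convex and uniformly smooth, and $A$ is $m$-accretive with $A^{-1}0\ne\emptyset$, then (2.2) has a solution for each $x\in X$.*

A sequence or curve $z$ is *self-contracted* if $\|z_j-z_k\|\le\|z_i-z_k\|$ whenever $i\le j\le k$.

**Lemma 2.3.** (See [18, Theorem 3.1].) *For each finite dimensional normed space there is a constant $C$ such that every self-contracted sequence $z_0,\dots,z_n$ in it satisfies $\sum_{i<n}\|z_{i+1}-z_i\|\le C\|z_n-z_0\|$.*

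We need a version that allows errors and an infinite dimensional ambient space.

**Lemma 2.4.** *Let $Y$ be a finite dimensional subspace of $X$, and suppose that $Y=X$ or $Y$ is smooth. There is $C_0=C_0(X,Y)$ with the following property. If $z_0,\dots,z_n\in X$ and $\eta_i\ge0$ satisfy*
$$\|z_{i+1}-z_k\|\le\|z_i-z_k\|+\eta_i,\qquad0\le i<k\le n,$$
*then*
$$\sum_{i<n}\|z_{i+1}-z_i\|\le C_0\Big(\|z_n-z_0\|+\sum_{i<n}\eta_i+\sum_{i<n}\operatorname{dist}(z_{i+1}-z_i,Y)\Big).$$

**Proof.** If $Y=X$, the sequence $(z_i,\sum_{l<i}\eta_l)$ is self-contracted in $X\oplus_1\mathbb R$, and Lemma 2.3 applies.

Now let $Y$ be smooth. Let $C'$ be the constant given by the first case for $Y\oplus_\infty\mathbb R$, and put $\delta=1/(2C')$. We claim that, for some $\epsilon>0$,

$$\|y'\|-\|y\|\le\|y'+q\|-\|y+q\|+\delta\|y'-y\|\tag{2.5}$$

for all $y,y'\in Y$ and $q\in X$ with $\|q\|\le\epsilon\|y'\|$.

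Otherwise (2.5) fails for sequences with $\|y_\nu'\|=1$ and $q_\nu\to0$. Then $\delta\|y'_\nu-y_\nu\|<2\|q_\nu\|$, so we may assume that $y_\nu$ and $y'_\nu$ tend to the same unit vector $\bar y$. Take $\xi_\nu\in J_0(y'_\nu)$ and $\zeta_\nu\in J_0(y_\nu+q_\nu)$. The failure of (2.5) gives
$$(y'_\nu-y_\nu,\xi_\nu-\zeta_\nu)>\delta\|y'_\nu-y_\nu\|.$$
This is impossible, because the restrictions of $\xi_\nu$ and $\zeta_\nu$ to $Y$ both converge to the unique norming functional of $\bar y$. The claim follows.

Fix a bounded projection $P$ onto $Y$. Put $y_i=Pz_i$, $q_i=z_i-y_i$, $d_i=\|q_{i+1}-q_i\|$ and $\sigma_i=\sum_{l<i}d_l$. Consider $\tilde z_i=(y_i,\sigma_i/\epsilon)\in Y\oplus_\infty\mathbb R$, and let $i<k$.

If $\epsilon\|y_{i+1}-y_k\|\le\sigma_k-\sigma_{i+1}$, then $\|\tilde z_{i+1}-\tilde z_k\|\le\|\tilde z_i-\tilde z_k\|$. If not, apply (2.5) to $y'=y_{i+1}-y_k$, $y=y_i-y_k$ and $q=q_{i+1}-q_k$. In both cases,
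$$\|\tilde z_{i+1}-\tilde z_k\|\le\|\tilde z_i-\tilde z_k\|+\eta_i+d_i+\delta\|y_{i+1}-y_i\|.$$
The first case of the lemma now yields
$$\frac12\sum_{i<n}\|y_{i+1}-y_i\|\le C'\Big(\|y_n-y_0\|+\frac{\sigma_n}\epsilon+\sigma_n+\sum_{i<n}\eta_i\Big).$$
Since $d_i\le\|I-P\|\operatorname{dist}(z_{i+1}-z_i,Y)$, the result follows. □

## 3. The case of constant coefficients

In this section $c_i\equiv c$, $\theta_i\equiv\theta$, and $A$ is an accretive operator in an arbitrary Banach space $X$.

### 3.1. The case $\theta=1$

Let $u$ solve (1.1) with $\sum\|f_i\|<\infty$, and put $F_i=\sum_{l\ge i}\|f_l\|$. For $1\le i<k$, accretivity provides $\xi\in J_0(u_i-u_k)$ such that
$$(u_{i+1}+u_{i-1}-u_{k+1}-u_{k-1},\xi)\ge2w(i,k)-\|f_i\|-\|f_k\|.$$
Pairing the four terms in the two possible ways gives

$$w(i+1,k+1)+w(i-1,k-1)\ge2w(i,k)-\|f_i\|-\|f_k\|,\tag{3.1}$$
$$w(i+1,k-1)+w(i-1,k+1)\ge2w(i,k)-\|f_i\|-\|f_k\|.\tag{3.2}$$

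Adding $2(u_i-u_k,\xi)$ before pairing gives

$$w(i+1,k)+w(i-1,k)+w(i,k+1)+w(i,k-1)\ge4w(i,k)-\|f_i\|-\|f_k\|.\tag{3.3}$$

**Lemma 3.1.** *For $0\le i<k$:*

(1) $w(i+1,k+1)\le w(i,k)+F_{i+1}+F_{k+1}$;

(2) $w(i+1,k-1)\le w(i,k)+F_{i+1}-F_k$.

**Proof.** Let $d_n=w(i+n+1,k+n+1)-w(i+n,k+n)$. By (3.1), $d_n\ge d_0-F_{i+1}-F_{k+1}$. Boundedness of $w$ gives $\liminf d_n\le0$, which proves (1).

Assertion (2) is clear if $k-i$ is $1$ or $2$. If $k-i\ge3$, then (3.2) at $(i+1,k-1)$ gives
$$w(i+1,k-1)-w(i,k)\le w(i+2,k-2)-w(i+1,k-1)+\|f_{i+1}\|+\|f_{k-1}\|.$$
So (2) follows by induction on $k-i$. □

**Theorem 3.2.** *Let $A$ be accretive, and let $u$ solve (1.1) with $\theta_i\equiv1$, $c_i\equiv c$ and $\sum\|f_i\|<\infty$. Then*
$$\|u_i-u_k\|\le\|u_{i-1}-u_k\|+\sum_{l\ge i}\|f_l\|,\qquad1\le i\le k.$$
*In particular, $u$ is self-contracted if $f_i\equiv0$. If $\dim X<\infty$ and $\sum i\|f_i\|<\infty$, then*
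$$\ell(u)\le C_0\Big(D+\sum_{i\ge1}i\|f_i\|\Big),$$
*where $C_0$ depends only on $X$. In this case $u$ converges, and its limit is a zero of $A$ if $A$ is $m$-accretive.*

**Proof.** We may assume $i<k$. Put $W=w(i-1,k)$. By Lemma 3.1,
$$\begin{aligned}w(i,k+1)&\le W+F_i+F_{k+1},\\ w(i,k-1)&\le W+F_i-F_k,\\ w(i+1,k)&\le w(i,k+1)+F_{i+1}-F_{k+1}\le W+F_i+F_{i+1}.\end{aligned}$$
Substitution in (3.3) gives $4w(i,k)\le4W+4F_i$.

The length bound follows from Lemma 2.4 with $Y=X$, since $\sum F_i=\sum i\|f_i\|$. Finally, $c^{-1}(u_{i+1}-2u_i+u_{i-1}-f_i)\in Au_i$ tends to zero, and an $m$-accretive operator has a closed graph. □

**Theorem 3.3.** *Let $A$ be accretive, and let $u\in C([0,\infty);X)\cap W^{2,1}_{\rm loc}((0,\infty);X)$ solve (1.2). Then $u$ is self-contracted. If $\dim X<\infty$, then*
$$\int_0^\infty\|u'(t)\|\,dt\le C\sup_t\|u(t)-x\|,$$
*where $C$ depends only on $X$.*

**Proof.** Suppose that $z\in W^{2,1}_{\rm loc}$ and that, for almost every $t$, some $\xi\in J_0(z(t))$ satisfies $(z''(t),\xi)\ge0$. If $\Delta_h$ denotes the symmetric second difference quotient, then
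$$\Delta_h\|z\|\ge-\|\Delta_hz-z''\|\quad\text{a.e.}$$
The right side tends to zero in $L^1_{\rm loc}$ as $h\to0$. Hence $\|z\|$ is convex.

Apply this first to $z(t)=u(t+a)-u(t)$. Its norm is bounded and convex, hence nonincreasing. Apply it next to $z(r)=u(a+r)-u(a-r)$, $0\le r\le a$. Its norm is convex and vanishes at $0$, hence is nondecreasing. For $s<s'\le t$ and $d=(s'-s)/2$, these two facts give
$$\|u(s)-u(t)\|\ge\|u(s+d)-u(t+d)\|\ge\|u(s')-u(t)\|.$$
Lemma 2.3 gives the length bound. □

### 3.2. The case $0<\theta<1$

Here (1.3) fails, and no restriction on the dimension is needed. For the Hilbert space theory with $\theta_i<1$, see [10].

**Theorem 3.4.** *Let $A$ be accretive, and let $u$ solve (2.2) with $\theta_i\equiv\theta\in(0,1)$ and $c_i\equiv c$. Then $\|u_{i+1}-u_i\|\le\theta^i\|u_1-u_0\|$. Hence $u$ converges strongly, and its limit is a zero of $A$ if $A$ is $m$-accretive.*

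**Proof.** Put $b_k=\limsup_i w(i,i+k)$. By (2.4), $2b_k\le b_{k-1}+b_{k+1}$. Since $b$ is bounded and nonnegative and $b_0=0$, we have $b\equiv0$. In particular, $d_i=\|u_{i+1}-u_i\|\to0$.

The shifted sequence $(u_{i+1})$ also satisfies the inclusion, so $Ld_i\ge0$ by (2.3). Thus $d_{i+1}-\theta d_i$ is nondecreasing. It tends to zero and is therefore nonpositive. The limit is identified as in Theorem 3.2. □

## 4. The case of variable coefficients

Throughout this section we assume (1.3). Unless stated otherwise, $A$ is accretive and $u$ solves (2.2). Put

$$v_i=\frac{u_{i+1}-u_i}{t_{i+1}-t_i},\qquad s_i=\|v_i\|\quad(i\ge0),\qquad\rho_i=\frac{s_{i-1}-s_i}{m_i}\quad(i\ge1).$$

### 4.1. Sufficiency of (1.5)

**Lemma 4.1.** *Let $r\ge0$, and let $\Psi\ge0$ be defined on $\Omega_r=\{(i,j):r\le i\le j\}$. Suppose that $\Psi(r,j)\ge w(r,j)$ for $j\ge r$, and that $(L_1+L_2)\Psi(i,j)\le0$ for $r<i<j$. Then $w\le\Psi$ on $\Omega_r$.*

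**Proof.** For $\epsilon>0$, the function $w(i,j)-\Psi(i,j)-\epsilon t_j$ attains its maximum on $\Omega_r$. If the maximum is positive, every maximum point satisfies $r<i<j$. By (2.4), the four neighbors of such a point are also maximum points. This is impossible at a maximum point with least $i$. Now let $\epsilon\to0$. □

**Lemma 4.2.**

(1) *If $\beta_0,\beta_1\ge0$ and $w(r,j)\le\beta_0+\beta_1(t_j-t_r)$ for all $j\ge r$, then*
$$s_i\le\frac{\beta_0}{t_{i+1}-t_r}+\beta_1,\qquad i\ge r.$$
*In particular, $s_i\le D/t_{i+1}$.*

(2) *The sequences $(s_i)$ and $(\rho_i)$ are nonnegative and nonincreasing.*

(3) *If (2.1) holds, then for every $p\ge r\ge1$,*
$$\sum_{i=r}^{p-1}\operatorname{dist}(u_{i+1}-u_i,Y)\le\epsilon\sum_{i=r}^{p-1}\|u_{i+1}-u_i\|+\frac{\rho_1}\alpha.$$

**Proof.** For (1), take $\Psi(r,r)=0$ and
$$\Psi(i,j)=(t_j-t_i)\Big(\frac{\beta_0}{t_j-t_r}+\beta_1\Big),\qquad j>r.$$
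This is affine in $t_i$ and concave in $t_j>t_r$. Apply Lemma 4.1 at $(i,i+1)$.

For $i\ge1$ and any $\xi\in J_0(u_{i+1}-u_i)$,

$$(Lu_{i+1}-Lu_i,\xi)=\Big(\frac{v_{i+1}-v_i}{m_{i+1}}-\frac{v_i-v_{i-1}}{m_i},\xi\Big)\le\rho_i-\rho_{i+1}.\tag{4.1}$$

By accretivity, $\rho$ is nonincreasing. If some $\rho_i$ were negative, $s$ would eventually be strictly increasing, whereas $s_i\to0$ by (1). This proves (2).

By (2.1) and (4.1), each step with $\operatorname{dist}(u_{i+1}-u_i,Y)>\epsilon\|u_{i+1}-u_i\|$ has length at most $(\rho_i-\rho_{i+1})/\alpha$. Summation proves (3). □

Since $s_i=\sum_{l>i}m_l\rho_l$, we obtain

$$\ell(r,p):=\sum_{i=r}^{p-1}\|u_{i+1}-u_i\|=\sum_{l>r}\big(\min\{t_l,t_p\}-t_r\big)m_l\rho_l,\qquad\ell(u)=\sum_{l\ge1}t_lm_l\rho_l.\tag{4.2}$$

Now assume (1.5). We shall select a sparse subsequence of $u$ that is nearly self-contracted and controls the whole length.

Let $I_k=\{i:2^k\le t_i<2^{k+1}\}$, and note that $\lambda_0>0$ because $t_1=1$. Set $k_0=0$. Let $k_{n+1}$ be the least $k>k_n$ with $\lambda_k\ge2\lambda_{k_n}$, as long as such a $k$ exists. Write
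$$T_n=2^{k_n},\qquad\Lambda_n=\lambda_{k_n},\qquad B_n=\{i:T_n\le t_i<T_{n+1}\},$$
with $T_{n+1}=\infty$ if $k_n$ is the last term. Both $T_n$ and $\Lambda_n$ at least double at each step. By (1.5),

$$\sum_{i\in B_n}t_im_i\le2K\Lambda_n.\tag{4.3}$$

Let $b_n=\min I_{k_n}$ and $E_n=T_ns_{b_n-1}$. Lemma 4.2(1) gives $E_n\le D$. The set $I_{k_n}$ is an initial segment of $B_n$ and $\rho$ is nonincreasing, so (4.3) implies
$$\sum_{i\in B_n}t_im_i\rho_i\le2K\sum_{i\in I_{k_n}}t_im_i\rho_i\le4KE_n.$$

Give each node $t_i$ the mass $m_i$. Bisect $[T_n,2T_n)$ repeatedly, each time keeping a half of largest mass. There are finitely many nodes in this interval, so some node $t_{p_n}$ lies in all the chosen halves. Thus $p_n\in I_{k_n}$, and for every integer $d\ge0$ there is $W\subseteq I_{k_n}$ such that

$$|t_l-t_{p_n}|\le2^{-d}T_n\quad(l\in W),\qquad\sum_{l\in W}m_l\ge2^{-d-1}\frac{\Lambda_n}{T_n}.\tag{4.4}$$

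From (4.2) we get

$$\ell(u)\le4K\sum_nE_n,\qquad\ell(p_n,p_q)\le4K(E_n+\dots+E_q)\quad(n\le q).\tag{4.5}$$

For the second bound, note that the terms with $l\ge b_q$ contribute at most $t_{p_q}s_{b_q-1}\le2E_q$.

**Lemma 4.3.** *Put $\kappa_g=256K^2g\,2^{-g/2}$. If $1\le g\le q$, $i\ge p_n$ and $t_i\le T_{q-g}$, then*
$$w(i,p_q)\le w(p_n,p_q)+\kappa_g(E_n+\dots+E_q).$$

**Proof.** Write $r=p_n$, $k=p_q$ and $\bar s=\ell(r,k)/(t_k-t_r)$. Since $t_r\le T_q/2$, we have $\bar s\le2\ell(r,k)/T_q$. Since $s$ is nonincreasing,

$$w(j,k)\le\bar s\,|t_j-t_k|,\qquad j\ge r.\tag{4.6}$$

Choose $W\subseteq I_{k_q}$ as in (4.4) with $d=\lfloor g/2\rfloor$. Put $\delta=2^{-d}T_q$ and $\mu=\sum_{l\in W}m_l$, and define
$$Q(t)=\frac1\mu\sum_{l\in W}m_l|t-t_l|,\qquad G(t)=\frac2\mu\sum_{0<t_l<2T_q}m_l\min\{t,t_l\}.$$
Then $|t-t_k|\le Q(t)+\delta$ and $Q(t_k)\le\delta$.

At the nodes, $LQ$ equals $2/\mu$ on $W$ and zero elsewhere. Similarly, $LG$ equals $-2/\mu$ at all nodes below $2T_q$ and zero elsewhere. Hence
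$$\Psi(i',j)=w(r,k)+\bar s\big(\delta+Q(t_j)+G(t_{i'})\big)$$
satisfies $(L_1+L_2)\Psi\le0$ for $r<i'<j$. By (4.6), $\Psi(r,j)\ge w(r,j)$. Lemma 4.1 gives

$$w(i,k)\le w(r,k)+\bar s\big(2\delta+G(t_i)\big).\tag{4.7}$$

By (4.3) and the doubling of $T_\nu$ and $\Lambda_\nu$,
$$\sum_{0<t_l<2T_q}m_l\min\{t_i,t_l\}\le2K\Lambda_q\sum_{\nu=0}^q2^{\nu-q}\min\{1,2^{q-g-\nu}\}\le2K\Lambda_q(g+2)2^{-g}.$$
With (4.4), this gives $G(t_i)\le8K(g+2)2^{d-g}T_q$. The last term of (4.7) is therefore at most
$$\big(4\cdot2^{-d}+16K(g+2)2^{d-g}\big)\ell(r,k)\le64Kg\,2^{-g/2}\ell(r,k).$$
Now use (4.5). □

**Theorem 4.4.** *Assume (1.3) and (1.5). Let $A$ be accretive, and let $u$ solve (2.2).*

(1) *If $\dim X<\infty$, then $\ell(u)\le CD$, where $C$ depends only on $X$ and $K$. In particular, $\ell(u)\le2C\operatorname{dist}(x,A^{-1}0)$ if $A$ has a zero.*

(2) *If $X$ is any Banach space and $A$ is strongly accretive modulo a smooth finite dimensional subspace $Y$, then $\ell(u)<\infty$.*

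**Proof.** In case (1), put $Y=X$. Fix $n^*$ for which $k_{n^*}$ is defined, and let $S=E_0+\dots+E_{n^*}$. By (4.5), it suffices to bound $S$ independently of $n^*$.

Let $M\ge2$ be an integer to be chosen, and put $N=2M+1$. If $n^*<N$, then $S\le ND$. Assume $n^*\ge N$, and set
$$z_n=u_{p_n},\qquad V=\sum_{n=0}^{n^*-N}\|z_{n+N}-z_n\|.$$

*Step 1: $V$ controls $S$.* Let $n\le n^*-N$. Lemma 4.3 with $q=n+N$ and $g=M$ shows that, for $p_n\le j\le p_{n+M}$,
$$w(p_n,j)\le w(p_n,p_q)+w(j,p_q)\le\beta_0:=2\|z_{n+N}-z_n\|+\kappa_M(E_n+\dots+E_{n+N}).$$
For $j\ge p_{n+M}$ we have $s_j\le\beta_1:=E_{n+M}/T_{n+M}$. Thus Lemma 4.2(1) applies with $r=p_n$. Take $i=b_{n+2}-1$, so that $t_{i+1}-t_r\ge T_{n+2}/2$. We obtain
$$E_{n+2}\le2\beta_0+2^{2-M}E_{n+M}.$$
Sum over $n$. The left side omits $N$ terms of $S$, each at most $D$. Therefore

$$S\le ND+4V+\big(2(N+1)\kappa_M+2^{2-M}\big)S.\tag{4.8}$$

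*Step 2: an estimate for $V$.* Put
$$\eta_n=\sum_{q=n+2N}^{n^*}\kappa_{q-n-N-1}(E_n+\dots+E_q).$$
Lemma 4.3 with $i=p_{n+N}$ and $g=q-n-N-1$ gives
$$\|z_{n+N}-z_q\|\le\|z_n-z_q\|+\eta_n,\qquad n+2N\le q\le n^*.$$
This inequality is trivial for $q=n+N$.

In $\eta_n$, the term with a given $g\ge2M$ contains $g+N+2\le2g+3$ consecutive numbers $E_\nu$. Hence $\sum_n\eta_n\le S\sum_{g\ge2M}(2g+3)\kappa_g$. Apply Lemma 2.4 to $(z_n)_{n\le n^*}$ along each residue class modulo $N$, and add the results:

$$V\le C_0\Big(ND+S\sum_{g\ge2M}(2g+3)\kappa_g+NR\Big),\qquad R=\sum_{i=p_0}^{p_{n^*}-1}\operatorname{dist}(u_{i+1}-u_i,Y).\tag{4.9}$$

*Step 3: conclusion.* Substitute (4.9) in (4.8). Since $\kappa_g$ decays exponentially, we can choose $M$, depending only on $C_0$ and $K$, so that the coefficient of $S$ on the right is at most $1/2$. Then
$$S\le C_1(D+R),\qquad C_1=C_1(C_0,K).$$
In case (1), $R=0$. In case (2), take $\epsilon=1/(8KC_1)$ and the corresponding $\alpha$ in (2.1). Lemma 4.2(3) and (4.5) give $R\le4K\epsilon S+\rho_1/\alpha$. Hence $S\le2C_1(D+\rho_1/\alpha)$. □

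**Corollary 4.5.** *In either case of Theorem 4.4, $u$ converges strongly. If $A$ is $m$-accretive and $\sum h_ic_i=\infty$, its limit $p$ is a zero of $A$.*

**Proof.** Finite length implies convergence. Put $z=(I+A)^{-1}p$ and $y=p-z\in Az$. By (2.3), for suitable $\xi_i\in J_0(u_i-z)$,
$$L\|u-z\|_i\ge(y,\xi_i)\ge\|u_i-z\|-\|u_i-p\|\longrightarrow\|y\|.$$
If $y\ne0$, Lemma 2.1 forces $\sum t_im_i<\infty$, a contradiction. □

Theorem 4.4(1) requires neither maximality nor smoothness, so some forcing terms can be absorbed in an extra coordinate.

**Corollary 4.6.** *Assume (1.3), (1.5) and $\dim X<\infty$, and let $A$ be accretive. Every solution of (1.1) has finite length if*
$$\sum_{i\ge1}\Big(\sum_{l=1}^ih_lc_l\Big)\Big\|\frac{f_{i+1}}{c_{i+1}}-\frac{f_i}{c_i}\Big\|<\infty.$$

**Proof.** Put $\gamma_i=\sum_{l\ge i}\|f_{l+1}/c_{l+1}-f_l/c_l\|$ and $\sigma_i=\sum_{l>i}(t_l-t_i)m_l\gamma_l$. The sequence $\sigma$ is bounded and nonincreasing, and $L\sigma_i=\gamma_i$. For $1\le i<j$, some $\xi\in J_0(u_i-u_j)$ satisfies
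$$(Lu_i-Lu_j,\xi)+\gamma_i-\gamma_j\ge0.$$
So the pairs $\big((u_i,\sigma_i),(Lu_i,\gamma_i)\big)$ form an accretive operator in $X\oplus_1\mathbb R$. Apply Theorem 4.4(1) to $(u_i,\sigma_i)$. □

### 4.2. Necessity of (1.5)

Let $H$ be a Hilbert space, and fix a unit vector $x\in H$. Let $\mathcal M$ be the set of continuous monotone maps $A:H\to H$ with $A0=0$, with the topology of uniform convergence on the unit ball. These maps are $m$-accretive. By Lemmas 2.1 and 2.2, problem (2.2) has a unique solution $u(A)$, and $\|u_i(A)\|$ is nonincreasing.

**Lemma 4.7.** *For each $i$, the map $A\mapsto u_i(A)$ is continuous on $\mathcal M$. Consequently, $A\mapsto\ell(u(A))$ is lower semicontinuous.*

**Proof.** Suppose that $\|A-A'\|\le\epsilon$ on the unit ball. Then $d_i=\|u_i(A)-u_i(A')\|$ satisfies $Ld_i\ge-\epsilon$. Thus
$$d_i-\epsilon\sum_{l=1}^nm_l\min\{t_i,t_l\}$$
is convex in $t_i$ for $0\le i\le n$. It vanishes at $0$ and is at most $2$ at $n$. Hence $d_i\le t_i\big(2/t_n+\epsilon\sum_{l=1}^nm_l\big)$. Choose first $n$ large and then $\epsilon$ small. □

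In the next two proofs $H=\mathbb C$ is the Euclidean plane, $x=1$, and $\mathrm i$ is the imaginary unit.

**Lemma 4.8.** *Suppose that (1.5) fails for every $K$. Let $B\in\mathcal M$ vanish on a disc $|z|\le r$ with $0<r<1$, and satisfy $\operatorname{Im}(\bar zBz)\ge0$ for all $z$. Then*
$$\limsup_{\omega\to0+}\ell\big(u(B+\mathrm i\omega I)\big)=\infty.$$

**Proof.** Let $u=u(B+\mathrm i\omega I)$ and $\phi=u(\mathrm i\omega I)$.

We first show that $|u_l|\ge r|\phi_l|$. This is clear if $|u_l|>r$. Otherwise, let $n$ be the last index with $|u_n|>r$. Beyond $n$, both sequences satisfy the same linear equation. Uniqueness gives $\phi_nu_l=u_n\phi_l$, and the inequality follows.

Next, $W_l=\operatorname{Im}(\bar u_lv_l)$ satisfies $|W_l|\le|v_l|\to0$ and
$$W_l-W_{l-1}=m_l\operatorname{Im}(\bar u_lLu_l)\ge\omega m_l|u_l|^2.$$
Thus $|v_j|\ge\omega\sum_{l>j}m_l|u_l|^2$, and so

$$\ell(u)\ge r^2\omega\sum_{l\ge1}t_lm_l|\phi_l|^2.\tag{4.10}$$

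It remains to estimate $\phi$. From now on $s_j$ refers to $\phi$, and $\Delta_j=t_{j+1}-t_j$. Since $\operatorname{Re}(\bar\phi_lL\phi_l)=0$,
$$m_lL|\phi|^2_l=s_l^2\Delta_l+s_{l-1}^2\Delta_{l-1}.$$
By Lemma 2.1,

$$1-|\phi_n|^2\le2\sum_{j\ge0}\min\{t_{j+1},t_n\}s_j^2\Delta_j.\tag{4.11}$$

Fix $k$, and put
$$T=2^{k+1},\qquad\tau=\sum_{l\le k}\lambda_l,\qquad\Lambda=\max_{l\le k}\lambda_l,\qquad\sigma_j=\omega\sum_{l>j,\ t_l<T}m_l.$$
We have $s_{l-1}-s_l\le\omega m_l$ and $s_j\le2/t_{j+1}$. Therefore
$$s_j\le\sigma_j+\frac2{\max\{T,t_{j+1}\}}.$$
Summing over the dyadic blocks gives $t_{j+1}\sigma_j\le4\omega\Lambda$. Also $\sum_j\sigma_j\Delta_j=\omega\tau$ and $\int_0^\infty\max\{T,t\}^{-2}dt=2/T$. Hence (4.11) yields

$$1-|\phi_n|^2\le16\omega^2\Lambda\tau+\frac{32t_n}T.\tag{4.12}$$

Given $R>0$, put $\omega=4R/\tau$. By hypothesis, $k$ can be chosen with $\tau/\Lambda$ as large as we wish. As $\Lambda\ge\lambda_0$, we can then make $\omega$ arbitrarily small, with $16\omega^2\Lambda\tau\le1/4$ and $7\Lambda\le\tau/2$. By (4.12), $|\phi_n|^2\ge1/2$ on $I_0\cup\dots\cup I_{k-7}$. Now (4.10) gives
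$$\ell(u)\ge\tfrac12r^2\omega(\tau-7\Lambda)\ge r^2R.\qquad\square$$

**Theorem 4.9.** *Assume (1.3). The following are equivalent.*

(1) *Condition (1.5) holds for some $K$.*

(2) *For every accretive operator in every finite dimensional normed space, every solution of (2.2) has finite length.*

(3) *For every continuous monotone map of the Euclidean plane that has a zero, every solution of (2.2) has finite length.*

**Proof.** Theorem 4.4 gives (1)⇒(2), and (2)⇒(3) is clear. Suppose that (1) fails.

For $r>0$, define $\Gamma_rz=0$ if $|z|\le r$, and
$$\Gamma_rz=\frac{b(r+\mathrm ib)}{|z|^2}\,z,\qquad b=\sqrt{|z|^2-r^2},\qquad\text{if }|z|>r.$$
This map is continuous. The point $y=\Gamma_rz$ satisfies $z=-\mathrm iy+r\zeta$, where $\zeta$ is a subgradient of $|\cdot|$ at $y$. Hence $\Gamma_r$ is monotone. Moreover,
$$|\Gamma_rz-\mathrm iz|\le r,\qquad|\Gamma_rz|\le|z|,\qquad\operatorname{Im}(\bar z\Gamma_rz)\ge0.$$

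By Lemma 4.7, the sets $\mathcal U_n=\{A\in\mathcal M:\ell(u(A))>n\}$ are open. Starting from $A_0=0$, we construct
$$A_n=\sum_{l=1}^n\omega_l\Gamma_{r_l}\in\mathcal U_n,$$
together with $\epsilon_n>0$ such that $\mathcal U_n$ contains the closed $\epsilon_n$-neighborhood of $A_n$.

Given $A_{n-1}$, Lemma 4.8 provides $0<\omega_n\le2^{-n}\min\{1,\epsilon_1,\dots,\epsilon_{n-1}\}$ with $A_{n-1}+\mathrm i\omega_nI\in\mathcal U_n$. For small $r_n>0$, the map $A_n=A_{n-1}+\omega_n\Gamma_{r_n}$ also belongs to $\mathcal U_n$. We then choose $\epsilon_n$.

The series $A=\sum_l\omega_l\Gamma_{r_l}$ converges uniformly on bounded sets, so $A\in\mathcal M$. It lies within $\epsilon_n$ of $A_n$ for every $n$. Thus $\ell(u(A))=\infty$, and (3) fails. □

**Remark 4.10.** Condition (1.5) is unaffected, apart from the value of $K$, if the $c_i$ are multiplied by factors lying between two positive constants. Here are three examples.

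(a) If $\theta_i\le1$, (1.3) holds and $(c_i)$ is nondecreasing, then (1.5) holds with $K=4$. Indeed, $t_im_i$ is nondecreasing and $t_i$ is concave in $i$. So the indices in $[n/2,n]$ carry at least half of $\sum_{i=1}^nt_im_i$ and meet at most two blocks $I_k$.

(b) If $\theta_i\equiv\theta>1$ and $c_i\equiv c$, then $(\lambda_k)$ is bounded and not summable, so (1.5) fails. Together with Section 3, this settles the case of constant coefficients: all solutions of (2.2) in finite dimensions have finite length exactly when $\theta\le1$.

(c) Let $c_i\equiv c$ and $\theta_i=1+i^{-\beta}$ with $\beta\ge0$, and put $\gamma=\min\{\beta,1\}$. The recursion $\theta_ih_i=1+h_{i-1}$ gives $h_i\asymp i^\gamma$. Since $t_{i+1}/t_i=1+1/h_i$, the block containing $i$ has $\asymp i^\gamma$ elements. The ratio of the sum to the maximum in (1.5) is then $\asymp i^{1-\gamma}$. Thus (1.5) holds exactly for $\beta\ge1$.

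### 4.3. Strong convergence in infinite dimensions

The next theorem gives a discrete counterpart of Véron's example [19] for every choice of coefficients that satisfies (1.3) and allows one. The sequence $(x_k)$ in its proof comes from the Gaussian kernel construction of Bauschke and Tung [3].

**Theorem 4.11.** *Assume (1.3), and let $H$ be an infinite dimensional Hilbert space. The following are equivalent.*

(1) $\sum h_ic_i<\infty$.

(2) *For every accretive operator in every Banach space, every solution of (2.2) has finite length.*

(3) *Every solution of (2.2) in $H$ converges strongly whenever $A=\nabla\psi$, where $\psi$ is convex, attains its minimum and has a Lipschitz gradient.*

**Proof.** By (4.2), $\ell(u)\le\rho_1\sum h_ic_i$. So (1)⇒(2)⇒(3). Suppose that $\sum h_ic_i=\infty$.

Put $\sigma_k=\sum_{j=1}^k1/j$ and $a_k=\exp(-\sum_{j=1}^kj^{-2})>1/6$ for $k\ge0$. Choose unit vectors $e_k\in H$ with
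$$(e_k,e_l)=\exp\big(-(\sigma_k-\sigma_l)^2\big).$$
Normalized translates of a Gaussian in $L^2(\mathbb R)$ have these inner products. Let $x_k=a_ke_k$ and $x=x_0$. Let $C_k$ be the closed convex cone generated by $\{e_l:l\ge k\}$, and let $P_k$ be the projection onto it.

For $l\ge k\ge1$ and $s=\sigma_l-\sigma_k$,
$$(x_{k-1}-x_k,e_l)=a_{k-1}\big(e^{-(s+1/k)^2}-e^{-s^2-1/k^2}\big)\le0,$$
with equality for $l=k$. Hence $P_k$ maps the segment $[x_{k-1},x_k]$ to $x_k$.

We construct $A_n=\sum_{k=1}^n\epsilon_k(I-P_k)$, with $0<\epsilon_k\le2^{-k}$, and indices $0=i_0<i_1<\cdots$ such that

$$\|u_{i_k}(A_n)-x_k\|<\tfrac1{20},\qquad0\le k\le n.\tag{4.13}$$

This holds for $n=0$. Given $A_n$, use Lemma 4.7 to choose $\epsilon_{n+1}$ so small that these inequalities persist for $A_{n+1}$.

Let $(\chi_i)_{i\ge i_n}$ be the bounded real solution of $L\chi_i=\epsilon_{n+1}\chi_i$, $i>i_n$, with $\chi_{i_n}=1$. Its negative part satisfies $L\chi^-\ge0$ and vanishes at $i_n$, so $\chi\ge0$ by Lemma 2.1. The same lemma shows that $\chi$ is nonincreasing and that $\sum t_im_i\chi_i<\infty$. Therefore $\chi_i\to0$.

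The points $\tilde u_i=x_{n+1}+\chi_i(x_n-x_{n+1})$ lie in $C_n$, where $A_n$ vanishes. Thus $L\tilde u_i=A_{n+1}\tilde u_i$ for $i>i_n$, and
$$\|u_i(A_{n+1})-\tilde u_i\|\le\|u_{i_n}(A_{n+1})-x_n\|<\tfrac1{20},\qquad i\ge i_n.$$
As $\tilde u_i\to x_{n+1}$, a sufficiently large $i_{n+1}$ completes the induction.

The maps $A_n$ converge in $\mathcal M$ to the Lipschitz map $A=\nabla\psi$, where $\psi=\frac12\sum_k\epsilon_k\operatorname{dist}(\cdot,C_k)^2$. By Lemma 4.7, $\|u_{i_k}(A)-x_k\|\le1/20$ for every $k$. Since $\lim_l\|x_k-x_l\|\ge\sqrt2/6>1/5$ for every $k$, the sequence $u(A)$ is not Cauchy. □

Corollary 4.6 does not cover all the forcing terms allowed in [9], and we leave the following unresolved.

**Open question.** Suppose that $\dim X<\infty$, $\theta_i\le1$, $c_i\equiv c$ and (1.3) holds. Does $\sum h_i\|f_i\|<\infty$ imply that every solution of (1.1) has finite length? Theorem 3.2 gives a positive answer when $\theta_i\equiv1$.

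## 5. Applications to optimization

Saddle point problems are a basic source of monotone operators without a potential. Let $X=X_1\times X_2$ be a finite dimensional Euclidean space, and let $\Phi:X\to\mathbb R$ be convex in the first variable and concave in the second. The operator $A=\partial_1\Phi\times\partial_2(-\Phi)$ is maximal monotone, and its zeros are the saddle points of $\Phi$ [16]. We measure accuracy at $z=(z',z'')$ by the local duality gap
$$\operatorname{gap}(z)=\sup\{\Phi(z',y'')-\Phi(y',z''):\ \|(y',y'')-z\|\le1\}.$$

**Theorem 5.1.** *Suppose that $\Phi$ has a saddle point, and assume (1.3), (1.5) and $\sum h_ic_i=\infty$. Then the solution of (2.2) converges to a saddle point, and $\ell(u)\le C\operatorname{dist}(x,A^{-1}0)$, where $C$ depends only on $\dim X$ and $K$. If $\theta_i\equiv1$ and $c_i\equiv c$, then also*
$$\sum_{i\ge1}i\operatorname{gap}(u_i)\le\sum_{i\ge1}i\|Lu_i\|\le\frac{12}c\,\ell(u).$$

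**Proof.** The first assertion follows from Lemma 2.2, Theorem 4.4 and Corollary 4.5. The subgradient inequalities give $\operatorname{gap}(u_i)\le\|Lu_i\|$.

Let $\theta_i\equiv1$ and $c_i\equiv c$. Then $cLu_i=v_i-v_{i-1}$, and monotonicity gives $(v_{i+1}-2v_i+v_{i-1},v_i)\ge0$. Consequently,
$$s_{i+1}^2-2s_i^2+s_{i-1}^2\ge c^2\|Lu_i\|^2.$$
By Lemma 2.1, $c^2\sum_{l>r}(l-r)\|Lu_l\|^2\le s_r^2$. In particular, $c\|Lu_1\|\le s_0$. For $r\ge1$, the Cauchy–Schwarz inequality gives
$$c\sum_{2r\le l<4r}l\|Lu_l\|\le4\sqrt2\,rs_r.$$
Sum over $r=2^j$, and use $\sum_{j\ge0}2^js_{2^j}\le2\sum_{i\ge1}s_i$. □

For a proper function $\psi$ on a smooth space, the accretive operator
$$S_\psi(z)=\{y\in X:\ \psi(z)-\psi(z')\le(y,J(z-z'))\ \ \forall z'\in X\}$$
was introduced in [17]. It coincides with $\partial\psi$ in Hilbert spaces. For $\theta_i\equiv1$ and $c_i\equiv c$, the estimate obtained in [9, (5.4)] is $\sum i(\psi(u_i)-\min\psi)<\infty$. In finite dimensions we obtain summability of the square roots, which is a strictly stronger property of a nonincreasing sequence.

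**Theorem 5.2.** *Let $X$ be smooth and finite dimensional, and let $\psi:X\to(-\infty,\infty]$ be proper. If $u$ solves (2.2) with $A=S_\psi$, $\theta_i\equiv1$ and $c_i\equiv c$, then*
$$\sum_{n\ge1}\sqrt{\psi(u_n)-\inf\psi}\le\frac{C_0D}{\sqrt{2c}},$$
*where $C_0$ depends only on $X$.*

**Proof.** Since $Lu_i\to0$ and $u$ is bounded, the definition of $S_\psi$ gives $\psi(u_i)\to\inf\psi$. It also gives
$$c\big(\psi(u_i)-\psi(u_{i+1})\big)\le(v_{i-1}-v_i,Jv_i)\le s_{i-1}s_i-s_i^2\le\tfrac12(s_{i-1}^2-s_i^2).$$
Summing over $i\ge n$, we get $2c(\psi(u_n)-\inf\psi)\le s_{n-1}^2$. Take square roots and apply Theorem 3.2. □
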